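# An Almost-Linear Time Algorithm for Prize-Collecting Steiner Trees below Factor 2

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast projections for graph-structured sparsity rely on the Goemans–Williamson algorithm for the prize-collecting Steiner tree (PCST) problem. That algorithm runs in nearly-linear time and preserves Lagrange multipliers, but its approximation factor is 2. We show that the factor 2 is not the price of these properties. For all constants $\alpha>1+\ln 2\approx1.693$ and $\delta>0$, we give a deterministic Lagrangian-multiplier-preserving $\alpha$-approximation for rooted PCST that runs in time $O(m^{1+\delta})$ on every graph with $m$ edges.

## 1. Introduction

In the rooted PCST problem we are given a graph $G=(V,E)$ with edge costs $c$, vertex prizes $\pi$, and a root $r$. We seek a tree $F\ni r$ minimizing $c(F)+\pi(\overline F)$, where $\overline F$ is the set of vertices outside $F$. The algorithm of Goemans & Williamson (1995), abbreviated GW, returns a tree with

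$$c(F)+2\pi(\overline F)\le 2c(T)+2\pi(\overline T)\quad\text{for every rooted tree }T.\tag{1}$$

The coefficient on the left makes this guarantee *Lagrangian multiplier preserving* (LMP). It is what turns a PCST algorithm into a subroutine for problems with budgets or quotas.

Hegde, Indyk & Schmidt (2015), henceforth HIS, obtain (1) for forests in nearly-linear time and base their framework for graph-structured sparsity on it. Their projections inherit the factor 2: the tail-approximation must enlarge its budget by a factor $\nu>2$. Can (1) be improved while keeping both its Lagrangian form and a running time close to linear?

### 1.1. Our contributions

We answer this question for rooted trees. Throughout, $G$ is connected with $n$ vertices and $m$ edges. Costs and prizes are nonnegative integers bounded by a polynomial in $n$.

**Theorem 1.** *Let $\alpha>1+\ln2$ and $\delta>0$ be constants. There is a deterministic algorithm that runs in time $O(m^{1+\delta})$ and returns a rooted tree $F$ such that*

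$$c(F)+\pi(\overline F)\le\alpha\,c(T)+\pi(\overline T)\quad\text{for every rooted tree }T.\tag{2}$$

For rational $\alpha$, running the algorithm with prizes $\alpha\pi$ gives (1) with $\alpha$ in place of 2. In particular, it is a $1.694$-approximation for rooted PCST. Section 3 derives a tail-approximation with $\nu<2$.

The bound (2) allows no error proportional to the total prize, so every loss must be charged to the unknown tree $T$. We work through the distance scales in *rounds*. A round grows GW moats for a bounded time and then uses the prize spent on them in two ways.

- A small tree that collects more than it costs becomes a new prize.
- A small tree that merely offsets part of the cost of travelling between two vertices becomes a new edge, a *shortcut*. Overlapping shortcuts are priced so that no prize is counted twice.

There can be quadratically many shortcuts, and those of one round are built from those of earlier rounds. We store them implicitly. After $O((\log\log n)^2)$ rounds we replace the older ones by a sparse emulator and discard the newer ones. The surplus from earlier rounds pays for this step.

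The hidden constants are very large, so the algorithm is not a practical replacement for that of HIS. It handles forests with a price per component, but not a hard bound on the number of components.

### 1.2. Related work

**Fast algorithms.** Cole et al. (2001) implement GW in nearly-linear time with ratio $2+1/\mathrm{poly}(n)$. HIS remove the additive term for inputs of bounded precision. We know of no earlier LMP algorithm with factor below 2 and almost-linear running time.

**Factors below 2.** Archer et al. (2011) and Ahmadi et al. (2024) give polynomial-time ratios $1.9672$ and $1.7994$ for PCST. These are not LMP guarantees. For Steiner tree, Zelikovsky (1996) obtains $1+\ln2+\varepsilon$ and Byrka et al. (2013) obtain $\ln4+\varepsilon$. Recent preprints go below $\ln4$ for Steiner tree (arXiv:2612.21415) and below 2 for $k$-MST (arXiv:2612.22839). Our focus is the running time at which an LMP factor below 2 is attainable.

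**Techniques.** The constant $1+\ln2$ comes from Zelikovsky's relative greedy analysis. Gupta & Traub (2025) combine relative greedy with moat growing for Steiner forest, and arXiv:2612.27841 reduces Steiner tree to a bounded range of scales. We use color coding (Alon et al., 1995) and the emulator of Thorup & Zwick (2006). The latter's hop bound is due to Huang & Pettie (2019) and Elkin & Neiman (2019).

## 2. Preliminaries

An *instance* $I$ is a connected multigraph with root $r$, positive edge lengths $c$, and prizes $\pi$ that are nonnegative except possibly at $r$. It has *unit* $u$ if all lengths and prizes are multiples of $2u$. All units and radii below are integer powers of two.

A *solution* is a connected subgraph $F\ni r$, and its *value* is $\pi(F)-c(F)$. Guarantee (2) says that the value of $F$ is at least $\pi(T)-\alpha c(T)$.

For a vertex set $X\ni r$, let $\mathrm{st}_I(X)$ be the minimum length of a tree containing $X$. We track the potential

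$$\Phi_\tau(I,X)=\pi(X)-a\cdot\mathrm{st}_I(X)-\tau|X|,$$

where the multiplier $a$ lies in $[1+\ln2+\varepsilon,\,2]$.

**Parameters.** We may assume $\alpha<2$. Fix $\varepsilon>0$ with $1+\ln2+3\varepsilon\le\alpha$, and set

$$N=\lceil32/\varepsilon\rceil,\qquad R=\lceil4000/\varepsilon\rceil,\qquad k=\lceil4/\delta\rceil.$$

Let $L$ be an integer that is sufficiently large in terms of these. Set $H=2^{2L+3}$ and $h=4R^{N+1}H$. All of these are constants, and $O(\cdot)$ may depend on them. Finally, let $\xi=\Theta(1/\log^2n)$ be a power of two and $J=\xi^{-k-2}$. We assume that $n$ is large, since small inputs can be solved exactly.

We use two standard tools.

- **Perfect hashing** (Naor et al., 1995). For constant $h$, one can compute in time $O(U\log U)$ a family of $O(\log U)$ maps $[U]\to[h]$ such that every set of at most $h$ elements is mapped injectively by one of them.
- **Hitting sets** (Lovász, 1975). Given $p$ subsets of $A$, each of size $z$, the greedy algorithm finds in nearly-linear time at most $(1+\ln p)|A|/z$ elements that meet all of them.

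## 3. Tail-approximation

We begin with an application, assuming Theorem 1. For a forest $F$ with $\gamma(F)$ components, let $\mathrm{cost}(F)=c(F)+\mu\gamma(F)$. The price $\mu$ and the budget $C$ are polynomially bounded positive integers. The following is the counterpart of Theorem 8 of HIS.

**Theorem 2.** *Let $\nu>\alpha>1+\ln2$ and $\delta>0$ be constants. In time $O(m^{1+\delta})$ one can find a forest $F$ with $\mathrm{cost}(F)\le\nu C$ and*

$$\pi(\overline F)\le\frac{\nu}{\nu-\alpha}\,OPT,\qquad\text{where }OPT=\min_{\mathrm{cost}(F')\le C}\pi(\overline{F'}).$$

*Proof.* Join a new root to all vertices by edges of cost $\mu$. Fix $\alpha'\in(1+\ln2,\alpha)$. Theorem 1, run with $\alpha'$, $\delta/2$ and prizes $\lambda\pi$, gives

$$\mathrm{cost}(F)+\lambda\pi(\overline F)\le\alpha'C+\lambda\,OPT.$$

If $OPT>0$, both claims follow whenever $\lambda\,OPT/((\nu-\alpha)C)\in[\alpha'/\alpha,1]$. If $OPT=0$, they follow for $\lambda>\alpha'C$ because prizes are integers. A sufficiently fine grid of $O(\log n)$ rationals contains a suitable $\lambda$. We try all of them and return the forest of largest prize among those of cost at most $\nu C$. □

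## 4. Processing one range of scales

### 4.1. Algorithm

A round takes an instance $I$ with unit $u$, a *radius* $\tau\ge Hu$, and a *level* $i\in\{1,\dots,N\}$. We write

$$\omega=2\tau/H,\qquad\varphi=200R^i\tau,\qquad W=\tau/\xi^2.$$

**Growth.** Each vertex $v$ starts as a cluster with budget $\pi(v)$. Time runs from $0$ to $\tau$ in steps of length $u$. A current cluster is *active* in a step if it contains $r$ or has positive budget. Each active cluster $S$ raises its dual value $y_S$, initially zero, by $u$ and pays $2u$ from its budget.

The *load* of an edge is the sum of $y_S$ over all past and current clusters containing exactly one endpoint. The edge is *tight* if its load equals its length. At the end of each step, while a tight edge joins two current clusters, we merge them, add their budgets, and record the edge.

Each final cluster receives an arbitrary *center*, except that $r$ is the center of its cluster. We join every other vertex to its center by a *jump edge* of length $2\tau$.

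**Items.** Divide $[0,\tau]$ into $H$ equal intervals. Consider an interval and a cluster $S$ that is current during its last step. The vertices of $S$ whose clusters were active throughout the interval form an *item*, if there are any. Every item has weight $\omega$, and items from different intervals count as distinct. Two vertices in the same item are connected by jump edges of total length at most $4\tau$.

**Patterns.** A *pattern* $Q$ is a tree with at most $h$ nodes, some of them marked, and with edge lengths in $\{0,2u,\dots,W\}$. Let $c(Q)$ be its length and $w(Q)$ be $\omega$ times its number of marks.

An *embedding* maps nodes to vertices and edges to walks of at most the same length, with jump edges allowed. It also assigns distinct items to the marks, each containing the image of its mark.

For nodes $x,x'$ of $Q$, define

$$\mathrm{ext}(x\to x')=\max_Y\ \min_{Q'}\ \bigl[c(Q')-\omega\cdot\#\{\text{marks of }Q'\text{ outside }Y\}\bigr].$$

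Here $Y$ ranges over sets of marks, and $Q'$ over subtrees containing $x'$ and a node of $Y\cup\{x\}$. This bounds the net cost of reaching $x'$ when the items of $Y$ have already been collected. Taking all marks as $Y$ shows that it is nonnegative. The *price* of $(Q,x,x')$ is

$$4\tau+\max\{\mathrm{ext}(x\to x'),\ \mathrm{ext}(x'\to x)\}.$$

> **Algorithm 1** ROUND$(I,\tau,i)$
>
> 1. Run the growth process, add the jump edges, and form the items.
> 2. Put each final budget on its center as the new prize. All other vertices get prize zero.
> 3. While some pattern with $w(Q)\ge c(Q)+\varphi$ has an embedding on unclaimed items:
>    - Choose one maximizing the *ratio* $w(Q)/(c(Q)+\varphi)$. Call it a *bundle* and claim its items.
>    - Choose the image of one node as its *center*, and add $w(Q)-c(Q)$ to the prize there.
>    - Join the center to the other node images by *bundle edges* of length $2\tau$.
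> 4. For every $(Q,x,x')$ of price at most $W$ and every embedding on unclaimed items, join the images of $x$ and $x'$ by a *shortcut* whose length is that price. Shortcuts claim no items.
> 5. Return the resulting instance $I'$.

The instance $I'$ retains the edges of $I$ and has unit $u$. Edges other than shortcuts are called *explicit*.

### 4.2. Analysis

We first check that discrete steps suffice. This is a version of the integrality theorem of HIS (their Theorem 26).

**Lemma 3.** *The load of an edge never exceeds its length.*

*Proof.* Scale so that $u=1$, and let $y(v)=\sum_{S\ni v}y_S$. An edge $vv'$ between two current clusters has load $y(v)+y(v')$. Lengths are even and merges use tight edges, so $y(v)$ has constant parity on each cluster. By induction, a cluster that is active at time $t$ contains a vertex with $y(v)=t$. Hence the slack of an edge between two active clusters is even, and no step overshoots. □

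Next, we show that solutions of $I'$ can be lifted to $I$. The first part adapts the usual GW degree argument.

**Lemma 4.** *Let $K$ be a solution in $I$ plus the jump edges. Suppose $K$ meets $e$ items, and let $B$ be the total final budget of the clusters whose centers lie in $K$. In nearly-linear time we can find a solution of $I$ with value at least $B+\omega e-c(K)$.*

*Proof.* We may assume that $K$ is a tree. Deleting its $j$ jump edges leaves a forest $K_0$ with $j+1$ components. Scan the recorded edges of the final clusters that meet $K$ in chronological order, adding each one that closes no cycle. This gives a tree spanning those clusters. We return its rooted subtree of maximum value, found by dynamic programming.

For the analysis, consider the following subtree $F$. Repeatedly delete a cluster that was inactive in some step, is disjoint from $K$, and is left by exactly one edge of the current tree. Clusters disjoint from $K$ induce subtrees, so $F$ remains connected. Each deleted cluster $S$ satisfies $\pi(S)=2\sum_{S'\subseteq S}y_{S'}$. Therefore

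$$\pi(F)\ge B+2\sum_{S\cap F\ne\emptyset}y_S.$$

Fix a step. In $F$, contract $K_0$ and all added edges recorded before this step. The result is a tree with at most $j+1$ nodes that meet $K$. Its other nodes correspond to current clusters, and the inactive ones have degree at least 2. Suppose $p$ of these other nodes are active. Then they and the nodes meeting $K$ have total degree at most $2(j+p)$.

All added edges are tight, so summing over the steps gives

$$c(F)\le c(K_0)+2\tau j+2\sum_{S\cap F\ne\emptyset,\ S\cap K=\emptyset}y_S.$$

Thus $F$ has value at least $B+2\sum_{S\cap K\ne\emptyset}y_S-c(K)$. Each item met by $K$ accounts for $\tau/H$ of the last sum, and different items account for disjoint parts of it. □

**Lemma 5.** *Every solution $F'$ of $I'$ can be converted into a solution of $I$ of at least the same value.*

*Proof.* Traverse a spanning tree of $F'$ from the root. Maintain a connected graph $K$, made of edges of $I$ and jump edges, that contains all visited vertices. We copy such edges directly.

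The first time we visit the center of a bundle or cross one of its bundle edges, we add the embedded bundle to $K$. This costs at most $c(Q)$ and meets its claimed items, which accounts for the prize $w(Q)-c(Q)$.

When we cross a shortcut from $x$ to $x'$, let $Y$ be the set of its marks whose items already meet $K$. Add the image of the minimizing subtree $Q'$. It either contains the image of $x$ or can be joined to $K$ by jump edges of length at most $4\tau$. The added length, minus the weight of the newly met unclaimed items, is at most the price of the shortcut.

At the end, $B+\omega e-c(K)$ is at least the value of $F'$. Apply Lemma 4. □

We now turn to the converse: $I'$ must retain a set of large potential. Fix $X\ni r$, let $s=\mathrm{st}_I(X)$, and order $X$ with $r$ first. Imagine that the growth process continues forever.

Initially all vertices of $X$ are *leaders*. At the start of a step, a leader retires if its cluster is inactive or contains an earlier leader. Let $t_v$ be the retirement time of $v\ne r$, and define

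$$M(t)=\sum_{v\in X\setminus\{r\}}\min(t_v,t),\qquad n_t=\#\{v\in X\setminus\{r\}:t_v\ge t\}.$$

Let $Z_\tau$ consist of the centers of the clusters at time $\tau$ that contain $r$ or a vertex with $t_v\ge\tau$.

**Lemma 6.** *We have $\tau n_\tau\le M(\tau)\le s$ and $|Z_\tau|\le n_\tau+1$. The final budgets placed on $Z_\tau$ sum to at least $\pi(X)-2M(\tau)-2\tau$.*

*Proof.* During a step, the leaders lie in distinct active clusters. A cluster with a leader other than $r$ loads an edge of every tree containing $X$, so $M(\tau)\le s$ by Lemma 3. The bounds involving $n_\tau$ are immediate.

The total budget of the clusters containing a leader starts at $\pi(X)$. Merges and retirements do not decrease it, and each step decreases it by $2u$ per leader. □

The following lemma is the core of the approximation guarantee.

**Lemma 7.** *Let $X\ni r$, $s=\mathrm{st}_I(X)$, and $\tau_0\ge Hu$. There are a level $i$ and a radius $\tau\in[2^L\tau_0,\ (\log n)^{O(1)}\tau_0]$ with the following property. For $I'=\mathrm{ROUND}(I,\tau,i)$, with prizes $\pi'$, there are a set $X'\ni r$ and a number $\sigma\ge600\tau|X'|$ such that:*

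*(a) $\Phi_\tau(I',X')\ge\Phi_{\tau_0}(I,X)+\sigma-O(\tau+\xi s)$.*

*(b) $\pi'(X')\ge\pi(X)-\tau_0|X|-9\sigma/\varepsilon$.*

*(c) Every vertex of $X'$ is joined to $X$ by explicit edges of total length at most $6\tau$.*

*Proof.* **The radius.** Let $M_j=M(2^{jL}\tau_0)$. Take the first $j\ge2$ with $M_j\le\sqrt L\,M_{j-1}+\xi s$. Since $M_j\le s$, we have $j=O(\log(1/\xi))$.

Among the $L$ powers of two in $(2^{(j-1)L}\tau_0,\,2^{jL}\tau_0]$, choose $\tau$ minimizing $M(\tau)-M(\tau/2)$. This difference is at least $\tau n_\tau/2$ and at most $M_j/L$. Hence

$$\tau n_\tau\le2M(\tau)/\sqrt L+\xi s.\tag{3}$$

If $j=2$, then $M(\tau/H)\le\tau_0|X|/8$. Otherwise, minimality of $j$ gives $M(\tau/H)\le M_{j-2}\le M(\tau)/\sqrt L$.

For each interval ending by time $t_v$, assign to $v\ne r$ the item of that interval containing $v$. These *private items* are distinct. Their total weight $w_T$ is at least $2M(\tau)-2M(\tau/H)$, so

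$$2M(\tau)\le(1+2/\sqrt L)\,w_T+\tau_0|X|/2.\tag{4}$$

**The level.** Let $T$ be an optimal Steiner tree for $X$. For each private item, attach a marked leaf of weight $\omega$ to its owner by an edge of length zero. We regard this leaf as located at its owner.

For $1\le l\le N+1$, partition the edges of $T$ into at most $w_T/(R^l\tau)+1$ subtrees of weight at most $2R^l\tau$. To do so, repeatedly take a deepest node whose subtree has weight at least $R^l\tau$, and cut off just enough of its child branches to reach that weight.

Let $G_l=\sum_P(w(P)-c(P))_+$, summed over the parts of the $l$-th partition. Since $0\le G_l\le w_T$, some $i\le N$ satisfies $G_i\le G_{i+1}+w_T/N$. We use this level and write $\Lambda=R^i$.

Call the parts of partition $i$ *atoms* and those of partition $i+1$ *blocks*. There are $\beta\le w_T/(R\Lambda\tau)+1$ blocks. A block is *dense* if $w(P)>c(P)$. Let $w_D$ and $c_D$ be the total weight and length of the dense blocks. Then

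$$\sum_{\text{atoms }A}(c(A)-w(A))_+=s-w_T+G_i\le s-w_T+w_D-c_D+w_T/N.\tag{5}$$

The marks of a block $P$ account for growth $w(P)/2$ of clusters meeting $P$. The clusters containing all of $P$ contribute at most $\tau$, and each of the others loads an edge of $P$. Hence

$$c_D\ge w_D/2-\beta\tau.\tag{6}$$

Consider a subtree of $T$ with weight at most $2R\Lambda\tau$, length at most $W$, and up to two distinguished nodes. It gives an embedded pattern: prune it to its marks and distinguished nodes, and suppress all other nodes of degree two. At most $h$ nodes remain.

**The new prize.** Let $q$ be the number of bundles that claim a private item. Let $X'$ consist of their centers and $Z_\tau$, and put $p=q+n_\tau+1\ge|X'|$. Two jump edges and one bundle edge lead from the owner of a claimed item to the center of its bundle. Together with the definition of $Z_\tau$, this proves (c).

Give each item the ratio of the bundle claiming it, or ratio 1 if it is unclaimed. A bundle of ratio $\theta$ has prize $\varphi+w(Q)(1-1/\theta)$. Thus it contributes $\varphi$, plus $\omega(1-1/\theta)$ for each of its items.

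Fix a dense block $P$, and note that $c(P)<2R\Lambda\tau\le W$. For $\theta>1$, let $w_\theta$ be the weight of its items of ratio below $\theta$. The greedy ratios are non-increasing, so these items were unclaimed when no embedding of ratio at least $\theta$ remained. Therefore $w_\theta\le\theta(c(P)+\varphi)$, and

$$\sum_{\text{items of }P}\frac{\omega}{\text{ratio}}=\int_1^\infty\frac{w_\theta}{\theta^2}\,d\theta\le(c(P)+\varphi)\ln2+\frac{w(P)}2.$$

Here we split the integral at 2. Summing over the dense blocks and using Lemma 6 gives

$$\pi'(X')\ge\pi(X)-2M(\tau)-2\tau+q\varphi+w_D/2-c_D\ln2-\beta\varphi.\tag{7}$$

**The new tree.** Form an auxiliary graph on the atoms and the vertices of $X'$, which we call *hubs*. Two atoms are adjacent if they share a node. An atom is adjacent to a hub if their distance in $I'$ is at most $6\tau$. This graph is connected, and every atom with a claimed item is adjacent to a hub.

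Take a subtree that contains all hubs and as few atoms as possible. Its leaves are hubs. It therefore has fewer than $p$ branching atoms, and these and the hubs divide it into fewer than $2p$ paths. Call an atom of this subtree *exceptional* if it is branching, or is the first or last inner atom of such a path. There are fewer than $5p$ exceptional atoms.

No other atom of the subtree is adjacent to a hub. Otherwise we could link it to that hub and delete the inner atoms of its path on the hub's side, contradicting minimality. So the non-exceptional atoms have only unclaimed items.

Along each path, divide the non-exceptional atoms into groups of $R$ consecutive atoms, allowing one shorter group. There are at most $3p+w_T/(R\Lambda\tau)$ groups. Each is a subtree of $T$, with nodes $x$ and $x'$ where it meets the preceding and following atoms.

We claim that a group of length at most $W/2$ yields a shortcut from $x$ to $x'$ of length at most

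$$4\tau+2\Lambda\tau+\sum_{A\text{ in the group}}(c(A)-w(A))_+.$$

Given $Y$, take the last atom with a mark in $Y$, or the first atom if $Y$ is empty. Let $Q'$ be the union of that atom and all later atoms. Only that atom can lose weight to $Y$, and its weight is at most $2\Lambda\tau$. Pruning to the pattern only shortens $Q'$. The other direction is symmetric and the bound is at most $W$, so the claim follows.

For a longer group we keep its original edges. Its weight is at most $2R\Lambda\tau\le\xi W/2$. So its length exceeds $\sum(c(A)-w(A))_+$ by at most a $\xi$ fraction of that length.

Finally, keep the exceptional atoms in full, and add fewer than $2p$ links of length at most $6\tau$ to the hubs. This connects $X'$. By (5),

$$\mathrm{st}_{I'}(X')\le s-w_T+w_D-c_D+w_T/N+3w_T/R+22p\Lambda\tau+\xi s.\tag{8}$$

**The balance.** By (6) and $a\ge1+\ln2+\varepsilon$, the main terms of (7) and (8) satisfy

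$$\begin{aligned}&-w_T+w_D/2-c_D\ln2+a(w_T-w_D+c_D)\\&\quad=(a-1)(w_T-w_D)+(a-\ln2)c_D-w_D/2\ \ge\ \varepsilon w_T/2-2\beta\tau.\end{aligned}$$

Set $\sigma=\varepsilon w_T/4+600\tau p$. Since $a\le2$ and $\varphi\ge44\Lambda\tau+601\tau$, we obtain

$$\begin{aligned}\Phi_\tau(I',X')-\Phi_{\tau_0}(I,X)-\sigma\ \ge{}&\Bigl(\frac\varepsilon4-\frac2N-\frac{207}R\Bigr)w_T+\tau_0|X|\\&-\bigl(2M(\tau)-w_T\bigr)-\varphi n_\tau-O(\tau+\xi s).\end{aligned}$$

The coefficient of $w_T$ in the first line is at least $\varepsilon/8$. We have $\varphi\le200R^N\tau$, and $L$ was chosen after $R$ and $N$. So (3) and (4) give

$$2M(\tau)-w_T+\varphi n_\tau\le\varepsilon w_T/8+\tau_0|X|+O(\xi s).$$

This proves (a). Lemma 6 and (4) give $\pi'(X')\ge\pi(X)-2w_T-\tau_0|X|-2\tau$, which implies (b). □

## 5. A fast algorithm for PCST

Each round makes the implicit description of the instance larger. We therefore group rounds into short *stages* and return to an explicit instance after each stage.

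### 5.1. Algorithm

Let $\hat n$ be the number of vertices of the instance, and let $z=\lceil2\hat n^{1/k}(1+\ln\hat n)\rceil$. *Rounding to unit $u$* means rounding lengths up to positive multiples of $2u$ and prizes down to multiples of $2u$. A stage whose last radius is $\tau$ ends with the following step.

> **Algorithm 2** COMPRESS$(I,\tau)$
>
> 1. Obtain $\tilde I$ by deleting the shortcuts from rounds of radius greater than $\tau/J$. Distances below refer to $\tilde I$.
> 2. Let $A_0$ be the vertex set. For $i=0,\dots,k$:
>    - For each vertex $v$, list the $z$ nearest vertices of $A_i$ within distance $2\tau$, or all of them if there are fewer.
>    - Join $v$ to each listed vertex by an explicit edge whose length is their distance.
>    - Let $A_{i+1}\subseteq A_i$ be a greedy hitting set for the lists with $z$ entries.
> 3. Delete all shortcuts, round to unit $\tau\xi^{k+1}$, and return the result $I^+$.

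A *schedule* specifies the radii and levels of a sequence of rounds, and their division into stages. Given a starting radius $\tau_0$ and a target $D$, we require that:

- each radius is at least $2^L$ times the preceding one;
- each stage has $O((\log\log n)^2)$ rounds and increases the radius by a factor of at most $\Delta=2^{O((\log\log n)^3)}$;
- the schedule ends with the first stage whose last radius is at least $2D$.

The constants here are those provided by the proof of Lemma 9.

> **Algorithm 3** PCST-SCALES$(G,c,\pi,r)$
>
> 1. Set $\pi(r)=0$. Record a zero-cost tree spanning the vertices at distance zero from $r$.
> 2. For every power of two $D$ between 1 and twice the largest distance from $r$:
>    - Keep the vertices within distance $D$ of $r$. Join each to $r$ by an edge representing a shortest path.
>    - Glue $\lceil\Delta\log n\rceil$ copies of this graph at $r$.
>    - Choose $\tau_0=\Theta(D/(n\log n))$ and round to unit $\tau_0\xi^{k+1}$.
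>    - Run every schedule. In the final instance, with last radius $\tau$, take the star from $r$ to all vertices of prize greater than $\tau$.
>    - Lift each such star through all stages and record its most valuable restriction to one copy.
> 3. Return a spanning tree of the most valuable recorded solution.

### 5.2. Analysis

Solutions of $I^+$ lift without loss by replacing the new edges with their paths. We now bound the loss in the other direction.

**Lemma 8.** *For every $X\ni r$,*

$$\Phi_\tau(I^+,X)\ge\Phi_\tau(\tilde I,X)-O(\xi)\bigl(\mathrm{st}_{\tilde I}(X)+\tau|X|\bigr).$$

*Proof.* Write $d$ for distance in $\tilde I$, and let $\rho_i=\tau\xi^{k-i}$. Every shortcut of $\tilde I$ has length at most $\tau/(J\xi^2)=\rho_0$. The choice of $z$ gives $A_k=A_{k+1}=\emptyset$. If $v'\in A_i$ and $d(v,v')\le2\tau$, then either $v'$ is listed for $v$ or $d(v,A_{i+1})\le d(v,v')$.

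Let $e_0=0$ and $e_i=3e_{i-1}/\xi+10\rho_{i-1}$. Call a path *$i$-good* if, before rounding, its endpoints are joined by a walk of at most $(4/\xi)^i$ explicit edges that is longer by at most $e_i$. We claim that every path of length at most $\rho_i$ is $i$-good or starts within distance $2\rho_i$ of $A_{i+1}$.

The case $i=0$ follows from the property of the lists. For $i>0$, greedily cut the path into at most $3/\xi$ pieces, each a single explicit edge or a path of length at most $\rho_{i-1}$. If all pieces are $(i-1)$-good, concatenate their replacements.

Otherwise, let $x$ be the start of the first bad piece and $x'$ the end of the last. By induction, their nearest listed vertices $v,v'\in A_i$ are within distances $2\rho_{i-1}$ and $3\rho_{i-1}$, respectively.

- If $v'$ is listed for $v$, replace the portion from $x$ to $x'$ by the walk $x,v,v',x'$. This adds at most $10\rho_{i-1}$, so the path is $i$-good.
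- If not, the start of the path is within $\rho_i+7\rho_{i-1}\le2\rho_i$ of $A_{i+1}$.

This proves the claim. Hence every path of length at most $\tau$ is $k$-good. Its replacement is longer by $O(\xi\tau)$, including the rounding.

An optimal Steiner tree for $X$ consists of at most $2|X|$ paths. It therefore splits into $O(\mathrm{st}_{\tilde I}(X)/\tau+|X|)$ pieces, each a single explicit edge or a path of length at most $\tau$. Replacing these pieces and rounding the prizes loses at most the stated amount. □

Next, we show that a stage can pay for the shortcuts it discards.

**Lemma 9.** *Let $I$ be an instance without shortcuts and with unit $\tau_0\xi^{k+1}$, and let $X\ni r$. There are a stage with last radius $\tau$ and output $I^+$, and a set $X^+\ni r$, such that*

$$\Phi_\tau(I^+,X^+)\ge\Phi_{\tau_0}(I,X)-\eta\,\mathrm{st}_I(X)-O(\tau),$$

*where $\eta=O(\xi(\log\log n)^2)$.*

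*Proof.* Apply Lemma 7 repeatedly, starting from $(I_0,X_0)=(I,X)$, to obtain $I_j,X_j,\tau_j,\sigma_j$. Write

$$s_j=\mathrm{st}_{I_j}(X_j),\qquad\Phi_j=\Phi_{\tau_j}(I_j,X_j),\qquad\Gamma_j=\xi s_0+\sigma_1+\dots+\sigma_j.$$

Part (c) gives $s_j\le s_0+\Gamma_j/100$. Since the radii grow geometrically, part (a) gives

$$\Phi_j\ge\Phi_0+\Gamma_j-O(j\xi)(s_0+\Gamma_j)-O(\tau_j)\qquad(j\ge1).\tag{9}$$

Let $b=\log_2J=O(\log\log n)$, so that $\tau_{j+b}\ge J\tau_j$. Consider $j=b,2b,\dots$. Because $\Gamma_j\ge\xi s_0$, one of the following cases occurs among the first $O(\log(1/\xi))$ values.

**Case 1: $\Gamma_{j+b}\le(1+\varepsilon/100)\Gamma_j$.** End the stage after round $j+b$ and take $X^+=X_{j+b}$. Put $g=\Gamma_{j+b}-\Gamma_j$. The instance $\tilde I$ contains all edges of $I_j$ and all later explicit edges. So part (c) gives $\mathrm{st}_{\tilde I}(X^+)\le s_j+g/100$. Summing part (b) and using $\tau_l|X_l|\le\sigma_l/600$, we get

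$$\Phi_\tau(\tilde I,X^+)\ge\Phi_j-10g/\varepsilon\ge\Phi_j-\Gamma_j/10.$$

**Case 2: $\Gamma_j\ge100s_0$.** Then $s_j\le\Gamma_j/50$. After round $j$, run one last round with radius $\tau=J\tau_j$ and any level. Take $X^+=Z_\tau$, as defined for $X_j$. By Lemma 6, the prize drops by at most $2(s_j+\tau)$, and $\tau|X^+|\le s_j+\tau$. Every vertex of $X^+$ is at most one jump edge from $X_j$. Hence

$$\Phi_\tau(\tilde I,X^+)\ge\Phi_j-7(s_j+\tau)\ge\Phi_j-\Gamma_j/5-7\tau.$$

In both cases $\mathrm{st}_{\tilde I}(X^+)+\tau|X^+|=O(s_0+\Gamma_j+\tau)$. Now apply Lemma 8 and (9). Since $j=O((\log\log n)^2)$, the total coefficient of $\Gamma_j$ is positive, and the remaining loss is $O(j\xi)s_0+O(\tau)$.

Each round increases the radius by a factor $(\log n)^{O(1)}$, so the stage meets the requirements of a schedule. □

We can now establish the approximation guarantee.

**Theorem 10.** *The tree returned by PCST-SCALES satisfies (2).*

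*Proof.* Fix a rooted tree $T$. If all its vertices are at distance zero from $r$, Step 1 suffices. Otherwise consider the value $D$ for which their largest distance from $r$ lies in $(D/2,D]$. Then $c(T)\ge D/2$.

Let $K$ be the number of copies, and let $X$ contain all copies of the vertices of $T$. With multiplier $a_0=1+\ln2+2\varepsilon$, the initial potential is at least

$$K\bigl(\pi(T)-a_0c(T)-O(n\tau_0)\bigr).$$

Apply Lemma 9 to successive stages, using multiplier $a_0-t\eta$ in stage $t$. Lowering the multiplier by $\eta$ exactly absorbs the loss $\eta\,\mathrm{st}_I(X)$. There are $O(\log n)$ stages and $\eta=o(1/\log n)$, so the multiplier stays in its permitted range. The errors $O(\tau)$ sum to $O(\Delta D)$.

In the final instance, every other vertex has an edge to $r$ of length at most $\tau$. The star therefore has value at least $\pi(r)+\sum_{v\ne r}(\pi(v)-\tau)_+$, which bounds the potential of every set. Lifting does not decrease this value. Values add over the copies, so one copy has value at least

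$$\pi(T)-a_0c(T)-O(D/\log n)\ge\pi(T)-\alpha c(T).\qquad\square$$

It remains to bound the running time.

**Theorem 11.** *PCST-SCALES can be implemented deterministically in time $O(m^{1+\delta})$.*

*Proof.* There are $O(\log n)$ values of $D$. For each, all radii lie within a factor $n^2$ of $\tau_0$, and any $L$ consecutive exponents contain at most one radius. Each round also has a level and a flag marking the end of a stage. The number of schedules is thus at most

$$(2NL+1)^{\lceil2\log_2n/L\rceil}=O(n^{\delta/4})$$

for sufficiently large $L$.

Fix a schedule. We have $\hat n=n^{1+o(1)}$. A round has $O(\hat n)$ items and adds $O(\hat n)$ explicit edges, while a compression adds $O(\hat nz)$. So there are always $\hat m\le m^{1+1/k+o(1)}$ explicit edges.

Fix a stage with unit $u$ and last radius $\tau$. Its rounds and its compression only inspect distances up to $\tau/\xi^2$. There are $U=2^{O((\log\log n)^3)}$ possible lengths in this range, and $U\ge\log n$.

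**Representation.** A *network* for a relation on vertices is an acyclic digraph with a source and a sink for each vertex. The source of $v$ reaches the sink of $v'$ exactly when $v$ and $v'$ are related. Networks can be united, composed, and restricted to vertex subsets by connecting copies.

For each relevant length $\ell$, we maintain a network for the edges of length $\ell$. We keep the shortcuts of different rounds separately. Initially, the networks have size $O(\hat m)$ and constant depth.

To obtain a network for "distance at most $\ell$", use one layer of vertices for each accumulated length, and connect the layers by copies of the edge networks. This is acyclic because lengths are positive. It multiplies size and depth by $U^{O(1)}$.

**Growth.** There are $O(U)$ steps. An edge $vv'$ between different clusters is tight if its length is $y(v)+y(v')$, where $y(v)=\sum_{S\ni v}y_S$. For each pair of values of $y$, each bit position in the cluster names, and each value of that bit, run a multi-source search in the corresponding edge network. We look for sinks whose cluster has the opposite bit.

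This finds an outgoing tight edge for every cluster that has one. Merging along these edges at least halves the number of such clusters, so $O(\log n)$ repetitions finish the step.

**Bundles.** Color the items with a perfect hash family. A *colored pattern* consists of a pattern, one of the colorings, and distinct colors for the marks. There are $U^{O(1)}$ colored patterns, and every embedding respects one of them. The colors ensure that the items are distinct.

Root a colored pattern. A node can be mapped to $v$ exactly when both of the following hold:

- if the node is marked, $v$ lies in an unclaimed item of the required color;
- each child can be mapped to a vertex within the prescribed distance of $v$.

With one distance network per pattern edge, these conditions form an acyclic AND/OR circuit. Its inputs state which items are unclaimed.

Process the colored patterns of ratio at least 1 in order of decreasing ratio. While the current pattern has an embedding, trace one through the circuit, claim its items, and propagate the changes. Each OR gate keeps a list of its true inputs, and each gate becomes false at most once. The updates therefore take time linear in the circuit size. Each of the $O(\hat n)$ traces takes time proportional to the depth. Claiming items creates no embeddings, so this implements the greedy rule exactly.

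**Shortcuts.** For each colored pattern and pair $x,x'$, evaluate the circuits of the subtrees hanging off the $x$–$x'$ path. Together with the colors, this determines the permitted images of each node on the path. Compose the distance networks along the path, restricted to these images. Taking unions over patterns of equal price gives the networks for the new shortcuts.

One round thus multiplies network size and depth by $U^{O(1)}$. A stage has $O((\log\log n)^2)$ rounds, so the total factor is

$$2^{O((\log\log n)^5)}=n^{o(1)}.$$

All rounds of the stage take time $\hat m\,n^{o(1)}$.

**Compression.** For each length, propagate through the distance network of $\tilde I$ the $z$ smallest names of sources in $A_i$ that reach each node. Scanning the lengths in increasing order then gives the required lists and distances. This takes time $z\hat m\,n^{o(1)}$.

**Lifting.** We retain all networks, evaluated circuits, and back pointers. Each recorded edge, bundle, and edge added by compression then comes with its paths in these networks. From them, we recover the embedding and underlying edges of any shortcut in time $n^{o(1)}$. Every intermediate solution can be replaced by a spanning tree. So the procedure of Lemma 5 takes time $n^{1+o(1)}$ per round.

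There are $O(\log n)$ stages, so one schedule takes time $m^{1+2/k+o(1)}$. All schedules together take time $m^{1+3\delta/4+o(1)}=O(m^{1+\delta})$. □

Theorems 10 and 11 together prove Theorem 1.
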